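\documentclass[12pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\cl}{cl}
\title[Continuous euclidean embeddings of orders]{Continuous euclidean embeddings of orders: a counterexample and a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The main theorem of arXiv:1508.00607 asserts that a closed relation on a Debreu space is continuously embeddable in $\mathbb R^I$ exactly when it is complete and negatively transitive. We show that this is false already on $[0,1]$. Among Hausdorff spaces, the equivalence holds only on the countable discrete ones. On second countable spaces we repair it, with a short proof, by adding one necessary condition. We obtain criteria that do not mention functions when the space is also locally compact and Hausdorff, and for closed relations with order-dense strict part on separable spaces. The repair does not extend to all Debreu spaces.
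\end{abstract}
\maketitle

\section{Nonexistence and existence of the embedding}

Let $P$ be a binary relation on a nonempty topological space $X$. As in \cite{source}, which follows Nishimura and Ok~\cite{ok}, we call $P$ \textit{continuously embeddable} in $(\mathbb R^I,\geq)$ if there is a nonempty family $\mathcal V$ of continuous real functions on $X$ such that $(x,y)\in P$ exactly when $v(x)\geq v(y)$ for some $v\in\mathcal V$. Write $x\succ y$ for $(y,x)\notin P$. The requirement then reads
\begin{align}\label{emb}
x\succ y\quad\iff\quad v(x)>v(y)\ \text{ for all }v\in\mathcal V.
\end{align}

\begin{define}
Put $Q=\{(x,y):x\succ y\}$. The relation $P$ is \textit{continuous} if it is closed in $X\times X$, that is, if $Q$ is open. It is \textit{complete} if $\succ$ is asymmetric, and \textit{negatively transitive} if $\succ$ is transitive.\footnote{This is the standard meaning, and the one used in the proofs of \cite{source}. A parenthesis there, read literally, would make $P$ itself transitive. The theorem fails under that reading too: on $\{(0,0),(2,-1),(1,1)\}$ the two coordinate functions embed an intransitive $P$.} A \textit{preorder} is a reflexive transitive relation. We call $X$ a \textit{Debreu space} if each closed complete preorder on it is represented by a single continuous function.
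\end{define}

Second countable spaces are Debreu spaces~\cite{debreu}, and so are connected separable spaces~\cite{eilenberg}. Theorem~1 of \cite{source} claims that every Debreu space has the following property.
\begin{itemize}
\item[(E)] A continuous relation on $X$ is continuously embeddable if and only if it is complete and negatively transitive.
\end{itemize}
Our aim was a simpler proof of this claim. No such proof can be given, because the claim is false.

\begin{thm}\label{false}
On the Debreu space $[0,1]$, the relation
\[
P=\{(x,y):x\geq y\text{ or }y=1\}
\]
is continuous, complete and negatively transitive, but is not continuously embeddable.
\end{thm}

\begin{proof}
Here $x\succ y$ means $y<x<1$, which is an open, asymmetric and transitive relation. Suppose \eqref{emb} holds. Each $v\in\mathcal V$ is strictly increasing on $[0,1)$, so continuity gives $v(1)\geq v(\frac12)>v(0)$. Then \eqref{emb} gives $1\succ0$, which is false.
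\end{proof}

This also refutes the compact metric case, Corollary~1 of \cite{source}, which is presented there as a conjecture from the 2015 working version of \cite{ok}. We rely on \cite{source} for the wording of that conjecture.

The error lies in Lemma~2 of \cite{source}, according to which asymmetry and negative transitivity pass to the interior of a relation. With $Q$ as in Theorem~\ref{false}, the relation $Q\cup([0,1)\times\{1\})$ is a strict linear order, obtained by moving $1$ to the bottom. Its interior is $Q$, and yet $\frac12\not\succ1$, $1\not\succ0$ and $\frac12\succ0$. The proof of that lemma builds a net $(x_\alpha,z'_\beta)$ from nets $(x_\alpha,y_\alpha)$ and $(y'_\beta,z'_\beta)$ in a transitive relation. Since $y_\alpha$ and $y'_\beta$ may differ, the new net need not lie in the relation.

The counterexample shows what is missing. Continuity forces weak comparisons, such as $v(1)\geq v(\frac12)$, and the strict relation has to respect them.

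\begin{define}
A \textit{monotone} is a continuous function $v:X\to\mathbb R$ with $v(x)\geq v(y)$ whenever $x\succ y$. Write $x\unrhd y$ if $v(x)\geq v(y)$ for every monotone $v$. This is a closed preorder containing $Q$. We call $P$ \textit{stable} if
\[
a\unrhd x\succ y\unrhd b\quad\implies\quad a\succ b.
\]
\end{define}

Put $U_x=\{z:z\succ x\}$ and $L_x=\{z:x\succ z\}$.

\begin{lem}\label{necessary}
On any space, a continuously embeddable relation is complete, negatively transitive and stable. Every stable relation satisfies
\begin{align}\label{spacious}
x\succ y\quad\implies\quad \cl U_x\subset U_y\ \text{ and }\ \cl L_y\subset L_x.
\end{align}
\end{lem}

\begin{proof}
Asymmetry and transitivity of $\succ$ are immediate from \eqref{emb}. Each $v\in\mathcal V$ is a monotone, so $a\unrhd x\succ y\unrhd b$ gives $v(a)\geq v(x)>v(y)\geq v(b)$, and hence $a\succ b$. For \eqref{spacious}, note that $a\in\cl U_x$ implies $a\unrhd x$, and $b\in\cl L_y$ implies $y\unrhd b$.
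\end{proof}

\begin{lem}\label{four}
Let $P$ be a complete and stable relation on any space. If $a\not\succ b$ and $x\succ y$, there is a monotone $w$ with
\[
|w|\leq1,\qquad w(a)\leq w(b),\qquad w(x)>w(y).
\]
\end{lem}

\begin{proof}
By stability, $y\unrhd x$ would give $y\succ y$. So some monotone $g$ has $g(x)>g(y)$. Again by stability, one of $a\unrhd x$ and $y\unrhd b$ fails.

If the first fails, take a monotone $f$ with $f(x)>f(a)$ and put
\[
w=\max\{0,\min\{1,\ f-f(a),\ g-g(y)\}\}.
\]
Then $w\geq0$ and $w(a)=w(y)=0<w(x)$. If the second fails, take a monotone $f$ with $f(b)>f(y)$ and put
\[
w=\min\{0,\max\{-1,\ f-f(b),\ g-g(x)\}\}.
\]
Then $w\leq0$ and $w(b)=w(x)=0>w(y)$. In both cases $w$ is a monotone, being built from monotones by maxima and minima.
\end{proof}

The corrected theorem follows. It does not require $P$ to be continuous, and its proof uses neither linear extensions nor Debreu's theorem.

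\begin{thm}\label{main}
A relation $P$ on a second countable space $X$ is continuously embeddable if and only if it is complete, negatively transitive and stable.
\end{thm}

\begin{proof}
Necessity is Lemma~\ref{necessary}. For sufficiency, fix a pair with $a\not\succ b$. As $w$ ranges over the monotones with $|w|\leq1$ and $w(a)\leq w(b)$, the open sets $\{(x,y):w(x)>w(y)\}$ cover $Q$, by Lemma~\ref{four}. Since $Q$ is second countable, countably many of these functions, $w_1,w_2,\dots$, suffice. The sum
\[
v_{ab}=\sum_n2^{-n}w_n
\]
(zero if $Q$ is empty) is continuous. It satisfies $v_{ab}(x)>v_{ab}(y)$ whenever $x\succ y$, and also $v_{ab}(a)\leq v_{ab}(b)$. Hence $\mathcal V=\{v_{ab}:a\not\succ b\}$ satisfies \eqref{emb}. This family is nonempty because $a\not\succ a$.
\end{proof}

The preorder $\unrhd$ and summation over a countable subcover are standard devices in the study of utilities and Lyapunov functions; see \cite{akin,auslander,levin,minguzzi}. Stability is a mixed transitivity condition of the kind used for pairs of preferences by Giarlotta and Greco~\cite{gg}. We know of no earlier statement of Theorem~\ref{false} or Theorem~\ref{main}.

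\section{Some consequences of the corrected theorem}

Stability is defined through functions. In two settings we now replace it by a condition on the relation and the topology alone.

Both use Urysohn's construction. Let $r,s$ range over the dyadic rationals in $(0,1)$, and let $G_r$ be open sets with $\cl G_s\subset G_r$ for $r<s$. Then
\begin{align}\label{scale}
u(z)=\sup\bigl(\{0\}\cup\{r:z\in G_r\}\bigr)
\end{align}
defines a continuous map $X\to[0,1]$. Indeed, $\{u>t\}=\bigcup_{r>t}G_r$ for $0\leq t<1$, and $\{u\geq t\}=\bigcap_{r<t}\cl G_r$ for $0<t\leq1$.

The next lemma is known. It goes back to Nachbin~\cite{nachbin} for compact ordered spaces, and versions beyond the compact case are in \cite{akin,auslander,levin,minguzzi}. We include a proof to keep the paper self-contained. The exhaustion step follows the idea of \cite[Theorem~2.7]{minguzzi}.

\begin{lem}\label{separate}
Let $K$ be a closed preorder on a locally compact, $\sigma$-compact Hausdorff space $X$, and let $(x,y)\notin K$. There is a continuous $u:X\to[0,1]$ with $u(x)=0$, $u(y)=1$, and $u(p)\geq u(q)$ for all $(p,q)\in K$. In particular, if $K$ contains $Q$, then $K$ contains $\unrhd$.
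\end{lem}

\begin{proof}
Read $(p,q)\in K$ as ``$p$ is above $q$''. For compact $C$, the set ${\uparrow}C$ of points above some point of $C$ is closed, because the projection $X\times C\to X$ is a closed map. The same holds for the set ${\downarrow}C$ of points below some point of $C$.

Let $F\subset G$ be up-sets, with $F$ closed and $G$ open. We claim that there are an open up-set $G'$ and a closed up-set $F'$ with
\[
F\subset G'\subset F'\subset G.
\]
Take compact sets $C_0\subset C_1\subset\cdots$ covering $X$, and put $A_0=F$ and $B_0=X\setminus G$. Suppose $A_n$ is a closed up-set disjoint from the closed down-set $B_n$. Choose a compact neighborhood $M$ of $A_n\cap C_n$ missing $B_n$, and put $A_{n+1}=A_n\cup{\uparrow}M$. This closed up-set misses $B_n$, since $B_n$ is a down-set. Next choose a compact neighborhood $N$ of $B_n\cap C_n$ missing $A_{n+1}$, and put $B_{n+1}=B_n\cup{\downarrow}N$. This closed down-set misses $A_{n+1}$. The increasing unions $\bigcup A_n$ and $\bigcup B_n$ are disjoint, and each contains a neighborhood of each of its points. So $G'=\bigcup A_n$ and $F'=X\setminus\bigcup B_n$ prove the claim.

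Start from $F_1={\uparrow}\{y\}$ and $G_0=X\setminus{\downarrow}\{x\}$. We have $F_1\subset G_0$ because $(x,y)\notin K$. Applying the claim at successive midpoints gives open up-sets $G_r$ and closed up-sets $F_r$ with $F_1\subset G_r\subset F_r\subset G_0$, and with $F_s\subset G_r$ for $r<s$. The function \eqref{scale} has the required properties. If $Q\subset K$, it is a monotone, so $x\unrhd y$ fails.
\end{proof}

This gives a correct form of the conjectured statement.

\begin{cor}\label{compact}
Let $X$ be locally compact, second countable and Hausdorff, for instance a compact metric space or $\mathbb R^n$. A relation $P$ on $X$ is continuously embeddable if and only if it is complete and negatively transitive and some closed preorder $K\supset Q$ satisfies
\begin{align}\label{absorb}
(a,x)\in K,\quad x\succ y,\quad(y,b)\in K\quad\implies\quad a\succ b.
\end{align}
\end{cor}

\begin{proof}
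For necessity, take $K$ to be $\unrhd$ and use Lemma~\ref{necessary}. Conversely, $K$ contains $\unrhd$ by Lemma~\ref{separate}. So \eqref{absorb} implies stability, and Theorem~\ref{main} applies.
\end{proof}

\begin{ex}
The motivating example of \cite{source} is the semiorder of Luce~\cite{luce} on $\mathbb R$, in which $x\succ y$ means $x>y+\epsilon$ for a fixed $\epsilon>0$. It satisfies \eqref{absorb} with $K$ the usual order $\geq$, so it is continuously embeddable.
\end{ex}

All three classes of Debreu spaces listed in \cite{source} consist of separable spaces. On separable spaces, condition \eqref{spacious} is the only obstruction provided that $\succ$ is \textit{order-dense}, meaning that $x\succ y$ implies $x\succ z\succ y$ for some $z$. One half of \eqref{spacious} is the spaciousness condition of Peleg~\cite{peleg}, who used it to obtain a single continuous utility. The chain construction below is his.

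\begin{cor}\label{dense}
Let $P$ be a continuous relation on a separable space, with $\succ$ order-dense. Then $P$ is continuously embeddable if and only if it is complete, negatively transitive and satisfies \eqref{spacious}.
\end{cor}

\begin{proof}
Necessity is Lemma~\ref{necessary}. For sufficiency we first prove stability. Given $x\succ y$, use order-density to choose points $z_r$ with $x\succ z_s\succ z_r\succ y$ for $r<s$. By \eqref{spacious}, formula \eqref{scale} applies to $G_r=U_{z_r}$. It gives a monotone that equals $1$ at $x$ and vanishes outside $U_y$. Hence $a\unrhd x\succ y$ implies $a\succ y$. The same argument for the reversed relation shows that $a\succ y\unrhd b$ implies $a\succ b$. So $P$ is stable.

The proof of Theorem~\ref{main} used second countability only to find a countable subcover. Let $D\subset X$ be countable and dense. If $x\succ y$, the open set $L_x\cap U_y$ is nonempty and so meets $D$. Using this twice gives $p,q\in D$ with $x\succ p\succ q\succ y$, and any monotone with $w(p)>w(q)$ has $w(x)>w(y)$. Thus the functions supplied by Lemma~\ref{four} for the pairs in $Q\cap(D\times D)$ give the countable subcover.
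\end{proof}

\section{The question of general Debreu spaces}

One might hope to save (E) by restricting the space instead of the relation. The next theorem shows that only degenerate spaces would remain.

\begin{thm}\label{classify}
A space $X$ has property \textup{(E)} if and only if either any two nonempty open sets meet, or the open sets are exactly the unions of blocks of a countable partition of $X$. In particular, a Hausdorff space has \textup{(E)} exactly when it is countable and discrete, and a compact metric space has \textup{(E)} exactly when it is finite.
\end{thm}

\begin{proof}
Assume (E). We first show that every continuous $f:X\to\mathbb R$ is locally constant. Suppose $f$ is constant on no neighborhood of $p$. Put $g=|f-f(p)|$, and let $x\succ y$ mean $0<g(x)<g(y)$. This relation is open, asymmetric and transitive. For every $\epsilon>0$ we have $p\in\cl\{0<g<\epsilon\}$. So there is a pair $x\succ y$, and for this pair $p\in\cl U_x\setminus U_y$. This contradicts \eqref{spacious}.

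Now suppose that $X$ has disjoint nonempty open sets $G$ and $H$. The product of two disjoint open sets is an open, asymmetric and transitive relation. So (E), applied to $Q=G\times H$, yields a nonconstant continuous function. One of its level sets is a clopen set $C$ different from $\emptyset$ and $X$.

Let $W\subset C$ be open, and take $\mathcal V$ satisfying \eqref{emb} for $Q=W\times(X\setminus C)$. Fix $b\notin C$ and let $p\in\cl W$. Each $v\in\mathcal V$ is constant near $p$, so it takes the value $v(p)$ somewhere on $W$, and therefore $v(p)>v(b)$. Thus $p\succ b$, that is, $p\in W$. So every open subset of $C$ is closed. The same holds for $X\setminus C$, and hence every open subset of $X$ is closed.

It follows that the open sets are closed under complements and arbitrary intersections, so they are the unions of blocks of a partition. Well-order the blocks, and let $x\succ y$ when the block of $x$ comes later than that of $y$. Choosing a point in each block, we obtain from (E) a strictly increasing real function on the set of blocks. Choosing a rational between the value of each block and that of its successor shows that there are only countably many blocks.

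Conversely, let $Q$ be open, asymmetric and transitive. If any two nonempty open sets meet, every nonempty open rectangle meets the diagonal. Then $Q=\emptyset$, and a constant function gives \eqref{emb}. In the partition case, $Q$ is a union of products of blocks, so we may pass to the countable discrete space of blocks. There Corollary~\ref{compact} applies with $K$ the union of $Q$ and the diagonal. The other implication in (E) is Lemma~\ref{necessary}.
\end{proof}

Finally, the hypotheses on $X$ in Theorem~\ref{main} and Corollary~\ref{compact} cannot be replaced by the Debreu property.

\begin{ex}
Let $G,H$ be disjoint nonempty open sets in a Hausdorff space, and let $Q=G\times H$. Then $P$ is continuous, complete and negatively transitive. The union $K$ of the diagonal and $\cl G\times\cl H$ is a closed preorder containing $Q$. Since $G$ misses $\cl H$ and $H$ misses $\cl G$, the hypotheses of \eqref{absorb} force $a=x$ and $b=y$. So \eqref{absorb} holds.

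First let $X$ be Golomb's space~\cite{golomb}, which is countably infinite, second countable, connected and Hausdorff. Every continuous real function on it has a countable connected image and so is constant. Hence $P$ is not continuously embeddable, and local compactness cannot be dropped from Corollary~\ref{compact}.

Next let $X=[0,1]^{\mathbb R}$. This compact Hausdorff space is connected and separable, so it is a Debreu space. Let $p$ have all coordinates equal to $1$, and take
\[
G=\{x:x_0>\tfrac12\}\setminus\{p\},\qquad H=\{x:x_0<\tfrac12\}.
\]
By Lemma~\ref{separate} and \eqref{absorb}, $P$ is stable. For continuous $v$, the level set through $p$ is a $G_\delta$. It therefore contains all points that agree with $p$ on a certain countable set of coordinates, and so it meets $G$. Thus \eqref{emb} would force $p\succ b$ for $b\in H$, which is false. So Theorem~\ref{main} does not extend to all Debreu spaces, and order-density cannot be dropped from Corollary~\ref{dense}.
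\end{ex}

\end{document}
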